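\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Learning OOMs from Time Series Data Containing Missing Values: Consistency without Positivity, and Computational Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

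\section*{Abstract}

Guarantees for learning Observable Operator Models (OOMs) from data with missing values usually assume that short windows are sometimes observed in full. We study a single trajectory in which each value goes missing with an unknown probability that depends on the whole observed past. For almost every OOM, and for almost every hidden Markov model, we prove that a maximum likelihood method converges at the rate $\sqrt{\log N/N}$ without this assumption. It may happen that no two adjacent values are ever observed. It suffices that observations keep arriving and that their timing avoids two kinds of regularity, each of which can destroy identifiability. We then show that, unless noisy parities can be learned efficiently, no polynomial-time method can handle unknown mechanisms of this type. This holds even for well-conditioned models, and even if each value is observed with conditional probability at least $0.99$.

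\tableofcontents

\section{Introduction}

Spectral algorithms for hidden Markov models (HMMs) and OOMs are valued because they are both consistent and fast \citep{Jaeger2000,Hsu2012,Thon2015}. They estimate the probabilities of short words and recover the model from these by linear algebra.

In many time series some values are missing, and whether a value is recorded depends on what was recorded before. The last test result of a patient, for instance, influences the date of the next test. \citet{Thon2017} calls such data \emph{always missing sequentially at random} (AMSAR). The mechanism is then ignorable in the sense of \citet{Rubin1976}: it factors out of the likelihood. This alone does not say whether the model is identifiable, or whether it can be found quickly.

Several methods address this setting. EM extends to it without a global guarantee \citep{Yeh2012}, and \citet{Bowling2006} proposed frequency estimators for policies that react to observations. \citet{Thon2017} proved a spectral method consistent under conditions that include independence of the missingness from the process and positive probability for every missingness pattern. \citet{Liu2018} set out to remove both conditions and stated that a spectral method is consistent under every AMSAR mechanism. That statement does not hold as written (Remark~\ref{rem:liu}). It leaves two questions: how far can positivity be dropped, and can the learning be fast?

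Related results do not settle these questions. Generic identifiability is known from complete windows \citep{Allman2009,Huang2016}, and from three-point correlations when all lags are available \citep{Huebener2013}. \citet{Wu2026} prove consistency from partially observed trajectories with a parametrized missingness mechanism. \citet{Hoang2026} weaken positivity for causal models with incomplete rows. The classical hardness results concern degenerate models, which are hard even with complete data \citep{Kearns1994,Mossel2005}. \citet{Jajoo2026} gives a statistical lower bound for off-policy evaluation under history-dependent logging.

We prove one theorem for each question. Theorem~\ref{thm:main} shows that almost every OOM, of any dimension and over any finite alphabet, can be learned at a nearly parametric rate without positivity. The mechanism may be unknown, nonstationary, deterministic and tailored to the model. Theorem~\ref{thm:hard} shows that an unknown AMSAR mechanism can make a well-conditioned HMM as hard to learn as a noisy parity. Thus a mechanism that can be ignored in the likelihood cannot always be ignored in computation.

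\subsection{Notation}

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $\emptyset$ denote a missing value, and put $\Sigma_\emptyset=\Sigma\cup\{\emptyset\}$. Letters of $\Sigma$ are called \emph{observed}. Words carry a bar, $\bar w_{s:t}=w_s\cdots w_t$, and $\#_o(\bar w)$ counts the occurrences of the letter $o$ in $\bar w$. The largest absolute entry of an array is $|\cdot|_\infty$. The dimension $d$ is at least $2$.

\section{Background}

\subsection{Sequential Systems and OOMs}

A $d$-dimensional \emph{sequential system} $\Mcal=(\sigma,\{\tau_x\}_{x\in\Sigma},\omega)$ consists of a real row vector, real $d\times d$ matrices and a real column vector. For $\bar w\in\Sigma_\emptyset^n$ we write
\[
A=\tau_\emptyset=\sum_{x\in\Sigma}\tau_x,\qquad
\tau_{\bar w}=\tau_{w_n}\cdots\tau_{w_1},\qquad
f(\bar w)=\sigma\tau_{\bar w}\omega .
\]
The system is an \emph{OOM} if $\sigma\omega=1$, $\sigma A=\sigma$ and $f\ge0$. It then defines a process $(X_t)$, and $f(\bar w)$ is the probability that $X_{1:n}$ matches $\bar w$ with $\emptyset$ as a wildcard. Primes and hats on $\Mcal$ carry over to $A$ and $f$.

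One trajectory need not determine $\omega$. As in \citet{Liu2018}, we therefore compare the other parameters up to a change of basis:
\[
\Delta(\Mcal',\Mcal)=\inf_{\rho\in GL_d(\RR)}
\bigl|(\sigma'\rho^{-1},\{\rho\tau'_x\rho^{-1}\})-(\sigma,\{\tau_x\})\bigr|_\infty .
\]

\subsection{Generic OOMs}

Fix $\sigma=(1,\dots,1)$. We consider two families of operators. The \emph{OOM family} consists of all $\{\tau_x\}$ with $\sigma A=\sigma$. The \emph{HMM family} consists of all $\tau_x=TE_x$ with $\sigma T=\sigma$ and diagonal matrices $E_x$ summing to $I$. In either family, $\theta$ denotes the vector of entries that remain free after these linear constraints are solved.

\begin{defn}
An OOM is \emph{generic} if
(i) its operators are given, in one of the two families, by a vector $\theta$ whose coordinates are algebraically independent over $\QQ$, and
(ii) there is $\kappa>0$ with $f(\bar wx)\ge\kappa f(\bar w)$ for all $\bar w\in\Sigma^*$ and $x\in\Sigma$.
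\end{defn}

\begin{rem}
Lebesgue-almost every HMM and almost every OOM is generic. Condition (i) fails on a null set, and (ii) holds for HMMs with positive emission probabilities. For OOMs, fix $A$ and $\omega$. If $\{\tau_x\}$ defines a process and $0\le s<1$, then so does $\{s\tau_x+(1-s)A/|\Sigma|\}$: each letter is resampled uniformly with probability $1-s$. The new process satisfies (ii). Hence each ray from $\{A/|\Sigma|\}$ contains at most one OOM violating (ii), and Fubini's theorem applies.
\end{rem}

Suppose $\bar w\in\Sigma_\emptyset^*$ has at least $d-1$ observed letters. Let $\bar w^{(j)}$ be its shortest prefix with $j$ observed letters, and let $\Phi_{\bar w}$ be the matrix with rows $\sigma\tau_{\bar w^{(j)}}$, $0\le j<d$.

\begin{lemma}\label{lem:generic}
Let $\theta$ have algebraically independent coordinates.
\begin{enumerate}
\item[(i)] Every $\tau_o$ is invertible, and $A^k$ has $d$ distinct eigenvalues for every $k\ge1$.
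\item[(ii)] Every $\Phi_{\bar w}$ is invertible.
\item[(iii)] If $\bar u\ne\bar w$ in $\Sigma_\emptyset^*$ have the same letter counts, then $\tau_{\bar u}$ and $\tau_{\bar w}$ generate the full matrix algebra.
\item[(iv)] If $|\Sigma|\ge d$, then the rows $\sigma\tau_x$, $x\in\Sigma$, have rank $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $k$ or fixed words, each claim amounts to the nonvanishing of a polynomial in $\theta$ with rational coefficients. So it suffices to verify it at one point of the HMM family, which is contained in the OOM family. Let $r_a(x)$ be the $a$-th diagonal entry of $E_x$. Put $r_a(\emptyset)=1$ and extend $r_a$ multiplicatively to words.

For (i), take $E_x=I/|\Sigma|$ and $T$ triangular with distinct positive diagonal entries. For (iv), take linearly independent probability vectors $r_1,\dots,r_d$.

For (ii), take $T=I$, so that $\Phi_{\bar w}$ has entries $r_a(\bar w^{(j)})$. On the probability simplex, $r\mapsto r(\bar w^{(j)})$ is a polynomial of degree exactly $j$. These $d$ functions are linearly independent, so some choice of $r_1,\dots,r_d$ makes the matrix invertible.

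For (iii), take $T=I+\varepsilon Q$, where $\sigma Q=0$ and all off-diagonal entries of $Q$ are $1$. For $a\ne b$ and positive $r_a,r_b$,
\[
[\tau_{\bar u}]_{a,b}=\varepsilon\, r_a(\bar u)\,G_{\bar u}(y)+O(\varepsilon^2),\qquad
G_{\bar u}(y)=\sum_{t=1}^{|\bar u|}y_{u_1}\cdots y_{u_t},
\]
where $y_x=r_b(x)/r_a(x)$ and $y_\emptyset=1$. The polynomial $G_{\bar u}$ determines $\bar u$. Indeed, its monomial of degree $j$ is the product of the first $j$ observed letters, and the coefficient counts the nonempty prefixes with exactly $j$ observed letters. So $G_{\bar u}\ne G_{\bar w}$.

The vector $y$ can be any positive vector with $\min y<1<\max y$. We can therefore choose $r_1,\dots,r_d$ so that $G_{\bar u}(y)\ne G_{\bar w}(y)$ for all $a\ne b$, and so that the numbers $r_a(\bar u)=r_a(\bar w)$ are distinct. As $\varepsilon\to0$, the matrix $\tau_{\bar u}$ tends to a diagonal matrix with distinct entries, and $(\tau_{\bar u}-\tau_{\bar w})/\varepsilon$ tends to a matrix with no zero off-diagonal entry. These two limits generate the full algebra, and this property is open.
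\end{proof}

\section{Learning OOMs from Data Containing Missing Values}

\subsection{Missingness Mechanisms and Their Patterns}

Let $M_t=1$ and $O_t=\emptyset$ if $X_t$ is missing. Otherwise let $M_t=0$ and $O_t=X_t$.

\begin{defn}
The missingness is \emph{AMSAR} if there is a function $\pi$ with
\[
\PP\bigl(M_t=m\mid (X_s)_{s\ge1},O_{1:t-1}\bigr)=\pi(m\mid O_{1:t-1})\quad\text{for all }t .
\]
It is \emph{persistent} if there are $K\ge1$ and $q>0$ such that, for every $t$ and given $O_{1:t-1}$, at least one of the next $K$ values is observed with probability at least $q$.
\end{defn}

Under AMSAR missingness,
\begin{equation}\label{eq:factor}
\PP(O_{1:N}=\bar o)=f(\bar o)\,\pi(\bar o),\qquad \pi(\bar o)=\prod_{t=1}^N\pi(m_t\mid\bar o_{1:t-1}).
\end{equation}
Define the state $v_t=\tau_{O_{1:t-1}}\omega/f(O_{1:t-1})$ and put $p_t(o)=\sigma\tau_ov_t$, so that $p_t(\emptyset)=1$. Given $O_{1:t-1}$ and $M_t=0$, the letter $O_t$ has law $(p_t(x))_{x\in\Sigma}$.

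Our remaining condition concerns only the realized sequence. Take any subsequence of lengths $N$ along which the relative frequency of every word in $O_{1:N}$ converges. The words with positive limiting frequency form a \emph{limit language} $\Lcal$. If $x\emptyset^{n-1}y\in\Lcal$ with $x,y\in\Sigma$, we call $n$ a \emph{spacing after $x$}.

\begin{defn}\label{def:adm}
A limit language $\Lcal$ is \emph{admissible} if its spacings have greatest common divisor $1$ and at least one of the following holds.
\begin{enumerate}
\item[(a)] There are no real numbers $c_x$ for which $\#_\emptyset-\sum_{x\in\Sigma}c_x\#_x$ is bounded on $\Lcal$.
\item[(b)] $\Lcal$ is closed under replacing one observed letter by another.
\item[(c)] $|\Sigma|\ge d$, and two different spacings occur after the same letter.
\end{enumerate}
\end{defn}

Condition (a) says that elapsed time is not, up to a bounded error, a linear function of the observed letter counts.

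\begin{rem}
For a generic OOM, the martingale law of large numbers gives the following examples.
\begin{itemize}
\item If each value is observed with conditional probability bounded away from zero, then $\Sigma^*\subset\Lcal$. The language is admissible, by (a) if $\emptyset\in\Lcal$ and by (b) otherwise.
\item If the missingness is independent of the process, then (b) holds. For example, it is enough to observe at the times congruent to $0$ or $2$ modulo $5$.
\item Let $\Sigma=\{0,1\}$. Take the next observation after two steps if the last two observed letters agree, and after three steps otherwise. This rule is deterministic and never shows two adjacent values. It is admissible by (a).
\end{itemize}
For $|\Sigma|\ge d$, a pattern can be inadmissible in only two ways: all spacings are multiples of some $k\ge2$, or the spacing is a function of the preceding letter. Section~\ref{sec:alias} shows that both can prevent learning.
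\end{rem}

\begin{rem}\label{rem:liu}
The estimator of \citet[Proposition 3.7 and Theorem 3.12]{Liu2018} is the relative frequency of a word in $O_{1:N}$. Take fair coin flips, each erased independently with probability $1/2$. The frequency of a word with $k$ observed letters tends to $4^{-k}$. The one-dimensional spectral estimate of $\tau_x$ therefore tends to $1/4$, whereas $\tau_x=1/2$.
\end{rem}

\subsection{A Likelihood Method}

Let $\Theta_N$ be the set of systems $\Mcal'$ with entries in $[-1,1]$ that satisfy $\sigma'\omega'=1$, $\sigma'A'=\sigma'$ and
\begin{equation}\label{eq:cand}
|\tau'_{\bar w}\omega'|_\infty\le f'(\bar w)\qquad\text{for all }\bar w\in\Sigma^*\text{ with }|\bar w|\le N .
\end{equation}
This set is semialgebraic, so Algorithm~\ref{alg} is effective, although slow. It uses no information about $\pi$, $K$, $q$ or $\kappa$.

\begin{algorithm}[H]
\caption{Learning an OOM from data containing missing values.\label{alg}}
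\textbf{INPUT:} One trajectory $O_{1:N}$.\\
\textbf{PARAMETER:} The dimension $d$.
\begin{enumerate}
\item Divide the parameter cube into cells of side $N^{-4}$. Form a set $\Ncal_N$ of \emph{candidates} by taking one point of $\Theta_N$ from each cell that meets it.
\item Find a candidate $\hat\Mcal_N$ that maximizes $f'(O_{1:N})$ over $\Mcal'\in\Ncal_N$.
\end{enumerate}
\textbf{OUTPUT:} $\hat\Mcal_N$.
\end{algorithm}

Note that $|\Ncal_N|\le(2N^4)^{|\Sigma|d^2+2d}$. For a candidate, define $v'_t$ and $p'_t$ as before, with $v'_t=0$ once its likelihood vanishes. By summation, \eqref{eq:cand} extends to words over $\Sigma_\emptyset$, so $|v'_t|_\infty\le1$ for $t\le N$.

\subsection{Theoretical Analysis of the Predictions}

The following assumptions are in force for the rest of this section.

\begin{assumption}\label{as:1}
The process $(X_t)$ is generated by a generic $d$-dimensional OOM $\Mcal$.
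\end{assumption}

\begin{assumption}\label{as:2}
The missingness is AMSAR and persistent.
\end{assumption}

They imply $p_t(o)\ge\kappa$. The states $v_t$ are bounded, because $\Phi_{\bar w}v_t\in[0,1]^d$ for a fixed $\bar w$. The next lemma is the usual likelihood argument \citep{Barron1991}; see \citet{Liu2023} for its use with predictive state models.

\begin{lemma}\label{lem:pred}
Almost surely, $\hat f(O_{1:N})>0$ for all large $N$, and the predictions of $\hat\Mcal_N$ satisfy
\[
\sum_{t=1}^N\bigl(\hat p_t(O_t)-p_t(O_t)\bigr)^2=O(\log N).
\]
\end{lemma}

\begin{proof}
We first find a good candidate. Put $\|v\|=\sup_{k\ge0}\sum_{\bar w\in\Sigma^k}|\sigma\tau_{\bar w}v|$. Then $\|\tau_{\bar u}\omega\|=f(\bar u)$. These vectors span $\RR^d$ by Lemma~\ref{lem:generic}(iii), so $\|\cdot\|$ is finite. It is a norm by Lemma~\ref{lem:generic}(ii). Also $\|\tau_xv\|\le\|v\|$ and $|\sigma v|\le\|v\|$.

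By Auerbach's lemma there is a basis in which $|v|_\infty\le\|v\|\le\sum_a|v_a|$. In this basis $\Mcal\in\Theta_N$. Let $\Mcal'$ be the candidate in its cell. For $\bar w\in\Sigma^N$,
\begin{align*}
f'(\bar w)-f(\bar w)={}&(\sigma'-\sigma)\tau'_{\bar w}\omega'+\sigma\tau_{\bar w}(\omega'-\omega)\\
&+\sum_{t=1}^N\sigma\tau_{\bar w_{t+1:N}}(\tau'_{w_t}-\tau_{w_t})\tau'_{\bar w_{1:t-1}}\omega'.
\end{align*}
Sum absolute values, using the norm for suffixes and \eqref{eq:cand} for prefixes. This gives
\[
\sum_{\bar w\in\Sigma^N}|f'(\bar w)-f(\bar w)|\le(2d+N|\Sigma|d^2)N^{-4}.
\]
For each $\bar w$, the weights $\pi(\bar o)$ of the words $\bar o$ that match $\bar w$ sum to $1$. Hence \eqref{eq:factor} yields
\[
\PP\bigl(f'(O_{1:N})<\tfrac12f(O_{1:N})\bigr)\le2\sum_{\bar o}\pi(\bar o)|f'(\bar o)-f(\bar o)|=O(N^{-3}).
\]
By the Borel--Cantelli lemma, eventually $\hat f(O_{1:N})\ge\frac12f(O_{1:N})$.

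Now take any candidate. Put $h_t=\frac12\sum_x\bigl(\sqrt{p_t(x)}-\sqrt{p'_t(x)}\bigr)^2$ if $M_t=0$, and $h_t=0$ otherwise. Since $(1-h)e^h\le1$, the process
\[
Y_n=\sqrt{f'(O_{1:n})/f(O_{1:n})}\;\exp\Bigl(\sum_{t\le n}h_t\Bigr),\qquad n\le N,
\]
is a supermartingale with $Y_0=1$. By Markov's inequality, a union bound and Borel--Cantelli, eventually $Y_N\le N^2|\Ncal_N|$ for all candidates. For $\hat\Mcal_N$ this gives $\sum_th_t=O(\log N)$. Finally, $(\hat p_t(O_t)-p_t(O_t))^2\le8h_t$.
\end{proof}

Next we pass to a stationary limit. Suppose that to each $N$ and each candidate we attach vectors $z_1,\dots,z_N\in\RR^{2d}$, where $z_t$ is a function of $O_{1:t-1}$. Put $z_t=0$ for $t>N$. Let $\nu_N$ be the empirical law of the shifted sequences $(z_{t+s},O_{t+s})_{s\ge0}$, $1\le t\le N$, for the candidate $\hat\Mcal_N$.

\begin{lemma}\label{lem:limit}
Almost surely, every probability law $\nu$ of $(z_s,o_s)_{s\ge0}$ that is a weak limit point of $(\nu_N)$ has the following properties. It is stationary, its words of positive probability form a limit language, and for all $x\in\Sigma$,
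\begin{equation}\label{eq:branch}
\nu(o_0=x\mid z_0)\ge\kappa\,\nu(o_0\ne\emptyset\mid z_0),\qquad
\nu(\bar o_{0:K-1}\ne\emptyset^K\mid z_0)\ge q .
\end{equation}
\end{lemma}

\begin{proof}
Only \eqref{eq:branch} needs an argument. Let $g\ge0$ be continuous with compact support. For a fixed candidate, the bounded variables
\[
g(z_t)\bigl(\mathbf 1\{O_t=x\}-\kappa\mathbf 1\{O_t\ne\emptyset\}\bigr),\qquad
g(z_t)\bigl(\mathbf 1\{O_{t:t+K-1}\ne\emptyset^K\}-q\bigr)
\]
have nonnegative means given $O_{1:t-1}$. Split the times by their residue modulo $K$ and apply Azuma's inequality. Each sum over $t\le N$ is at least $-N^{2/3}$, except with probability $\exp(-\Omega(N^{1/3}))$. This bound remains summable after multiplication by $|\Ncal_N|$.

So almost surely the corresponding $\nu$-expectations are nonnegative for all $g$ in a countable dense set, and hence for all $g$. This is \eqref{eq:branch}.
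\end{proof}

\subsection{Theoretical Analysis of Linear Relations between States}

Two models may agree on every observed prediction while their states are related in a way that changes over time. We show that the relation is always one of finitely many linear maps. Following subspaces under matrix products goes back to \citet{Furstenberg1963}, and a related construction for weighted automata is the linear hull of \citet{Bell2021}. For a $d\times d$ matrix $C$, write $\Gamma(C)=\{(v,Cv):v\in\RR^d\}$.

\begin{lemma}\label{lem:graph}
Let $\nu$ be stationary and satisfy \eqref{eq:branch}. Let $D_o$, $o\in\Sigma_\emptyset$, be real $2d\times2d$ matrices with first block row $(\tau_o,0)$, and let $\ell$ be a row vector. Assume that $\nu$-almost surely the first block of $z_0$ is nonzero, $\ell z_0=0$, and $z_1$ is a nonzero multiple of $D_{o_0}z_0$. Assume also that the rows $\ell D_{\bar w^{(j)}}$, $0\le j<d$, are linearly independent for every $\bar w$ with $d-1$ observed letters.

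Then there is a finite directed graph, whose vertices are $d\times d$ matrices and whose edges are labelled by $\Sigma_\emptyset$, with the following properties.
\begin{enumerate}
\item[(i)] An edge with label $o$ from $C$ leads to the vertex $C^o$ with $\Gamma(C^o)=D_o\Gamma(C)$. The row $\ell$ vanishes on every $\Gamma(C)$.
\item[(ii)] The graph is a disjoint union of strongly connected components. Each contains an \emph{observing} vertex, meaning one with an outgoing label in $\Sigma$. Every observing vertex has all outgoing labels in $\Sigma$.
\item[(iii)] Every word of positive $\nu$-probability labels a path.
\item[(iv)] If the label of a path has at least $d-1$ observed letters, it determines the initial vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the countable field generated by the entries of $\ell$ and the $D_o$. The subspaces of $\RR^{2d}$ that have a basis in $F^{2d}$ form a countable family. It is closed under intersections and under images and preimages by the $D_o$. Let $R(z)$ be the smallest member containing $z$. The closure properties give $R(D_oz)=D_oR(z)$. Thus $R_s=R(z_s)$ is a stationary process with countably many values, $R_{s+1}=D_{o_s}R_s$, and $R_s\subset\ker\ell$.

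Take as vertices the subspaces $R$ with $\nu(R_0=R)>0$. Draw an edge labelled $o$ from $R$ to $D_oR$ if $\nu(R_0=R,\,o_0=o)>0$. Then (iii) holds. By Poincar\'e recurrence every edge lies on a closed walk. By \eqref{eq:branch}, an observing vertex has all labels in $\Sigma$, and from every vertex there is a path labelled $\emptyset^gx$ with $g<K$. This gives (ii).

At an observing vertex $R$, choose closed walks whose labels $\bar u,\bar w$ begin with different letters. The projection of $R$ to the first block is nonzero and is invariant under $\tau_{\bar u\bar w}$ and $\tau_{\bar w\bar u}$. By Lemma~\ref{lem:generic}(iii) it is all of $\RR^d$. The $\tau_o$ are invertible, so the same holds at every vertex.

If a path from $R$ has a label $\bar w$ with $d-1$ observed letters, then
\[
R\subset\bigcap_{j<d}\ker\bigl(\ell D_{\bar w^{(j)}}\bigr).
\]
The right side has dimension $d$, so equality holds and $R=\Gamma(C)$ for some $C$. This proves (i) and (iv). Every vertex has such a path of length at most $K(d-1)$, so the graph is finite.
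\end{proof}

Fix a component of such a graph. Let $k$ be its period, and let $h$ map its vertices to $\mathbb Z/k$ so that $h$ increases by $1$ along each edge. Put $\alpha_C=1$ if $C$ has only observed outgoing labels, $\alpha_C=0$ if it has only the label $\emptyset$, and $\alpha_C=1/2$ otherwise.

Given parameters $\tilde\theta$ with operators $\tilde\tau_x$, define a linear operator on families $c=(c_C)$ of complex row vectors by
\[
(\Tcal c)_C=\alpha_C\sum_{x\in\Sigma}c_{C^x}\tilde\tau_x+(1-\alpha_C)\,c_{C^\emptyset}\tilde A .
\]
If $\varphi_a\tilde A=\lambda_a\varphi_a$ and $\zeta^k=1$, then $(\zeta^{h(C)}\varphi_a)_C$ is an eigenvector of $\Tcal$ with eigenvalue $\zeta\lambda_a$. We call these eigenvalues \emph{principal}.

We have little control of the other eigenvalues at the true $\theta$. However, the edge relations are polynomial identities, so a field embedding can carry them to a parameter value where the spectrum is known.

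\begin{lemma}\label{lem:transfer}
Let a graph as in Lemma~\ref{lem:graph} be given, and let $F\subset\RR$ be a finitely generated field containing the coordinates of $\theta$. There is an embedding $a\mapsto\tilde a$ of $F$ into $\CC$, with $\tilde\theta$ real, such that on every component:
\begin{enumerate}
\item[(i)] the $kd$ principal eigenvalues of $\Tcal$ are algebraically simple;
\item[(ii)] if a product of $d$ eigenvalues of $\Tcal$ has modulus $|\det\tilde A|$, then all its factors are principal.
\end{enumerate}
\end{lemma}

\begin{proof}
Both families contain a point $\theta_0$ with $\tau_x=I/|\Sigma|$. There $\Tcal=P\otimes I$, where $P$ is an irreducible stochastic matrix of period $k$. By the Perron--Frobenius theorem and continuity, there is $\gamma<1$ such that near $\theta_0$ all but $kd$ eigenvalues, counted with multiplicity, have modulus at most $\gamma$. We take the same $\gamma$ for all components.

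Choose a real $\tilde\theta$ with algebraically independent coordinates, so close to $\theta_0$ that also
\[
\min_a|\lambda_a|>\gamma,\qquad \gamma\max_a|\lambda_a|^{d-1}<|\det\tilde A| .
\]
The $kd$ numbers $\zeta\lambda_a$ are distinct by Lemma~\ref{lem:generic}(i). They therefore account for all eigenvalues of modulus above $\gamma$, and both claims follow.

Finally, $\theta\mapsto\tilde\theta$ defines an embedding of $\QQ(\theta)$ into $\CC$. It extends to $F$ because $\CC$ is algebraically closed and has infinite transcendence degree.
\end{proof}

\subsection{Theoretical Analysis of Algorithm \ref{alg}}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, the following holds almost surely. If every limit language of $(O_t)$ is admissible, then
\[
\Delta(\hat\Mcal_N,\Mcal)=O\Bigl(\sqrt{\log N/N}\Bigr).
\]
\end{thm}

The implied constant may depend on the model, the mechanism and the trajectory. The null set of excluded models does not depend on the mechanism.

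\begin{proof}
We first prove that $\Delta(\hat\Mcal_N,\Mcal)\to0$. By compactness, it suffices to show that the parameters $(\sigma',\{\tau'_x\})$ of every limit point $\Mcal'$ of $(\hat\Mcal_N)$ agree with those of $\Mcal$ up to a change of basis.

\medskip\noindent\emph{Step 1: the graph.}
Attach the bounded vectors $z_t=(v_t,v'_t)$ to each candidate. Pass to a subsequence with $\hat\Mcal_N\to\Mcal'$ and $\nu_N\to\nu$, and let $\Lcal$ be the limit language of $\nu$. The states obey
\[
p_t(O_t)\,v_{t+1}=\tau_{O_t}v_t,\qquad
\hat p_t(O_t)\,\hat v_{t+1}=\hat\tau_{O_t}\hat v_t,\qquad
\sigma v_t=\hat\sigma\hat v_t=1 .
\]
These identities pass to the limit, where the two normalizing factors agree by Lemma~\ref{lem:pred}. By Lemmas \ref{lem:limit} and \ref{lem:generic}(ii), we may apply Lemma~\ref{lem:graph} with $D_o=\tau_o\oplus\tau'_o$ and $\ell=(\sigma,-\sigma')$. Its vertices and edges satisfy
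\begin{equation}\label{eq:edge}
\sigma'C=\sigma,\qquad C^o\tau_o=\tau'_oC .
\end{equation}
A path from $C$ with $d-1$ observed letters gives $\Phi'_{\bar w}C=\Phi_{\bar w}$, so every $C$ is invertible.

Apply Lemma~\ref{lem:transfer} to the field generated by $\theta$, $\Mcal'$ and the vertices. The identities \eqref{eq:edge} remain true with tildes.

\medskip\noindent\emph{Step 2: $|\det\tilde A'|=|\det\tilde A|$.}
We treat the three cases of Definition~\ref{def:adm}.

In case (a) we have $\emptyset\in\Lcal$, so every letter of $\Sigma_\emptyset$ labels an edge and every $\tau'_o$ is invertible. Put $\chi_o=\log|\det\tilde\tau'_o/\det\tilde\tau_o|$. If $\bar w\in\Lcal$ labels a path from $C_1$ to $C_2$, then \eqref{eq:edge} gives
\[
\sum_{o\in\Sigma_\emptyset}\chi_o\,\#_o(\bar w)=\log|\det\tilde C_2/\det\tilde C_1| .
\]
The right side takes finitely many values. If $\chi_\emptyset\ne0$, dividing by it contradicts (a). So $\chi_\emptyset=0$.

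In case (b), observed letters have positive frequency by \eqref{eq:branch}. So $\Lcal$ contains a word $\bar u\bar w\bar u'$ in which $\bar u$ and $\bar u'$ each have $d-1$ observed letters and $\bar w$ is longer than the number of vertices. Replace one observed letter of $\bar w$ by any $x\in\Sigma$. The new word again labels a path. By Lemma~\ref{lem:graph}(iv), the initial vertex is unchanged, and hence so is the vertex just before the replaced letter. By the same property, the vertex just after it is unchanged.

We may therefore sum \eqref{eq:edge} over $x$ at each observed position of $\bar w$. Consecutive vertices $C_1,C_2$ along $\bar w$ then always satisfy $C_2A=A'C_1$. Some vertex repeats, so $A'^n$ is similar to $A^n$ for some $n\ge1$. The claim follows.

In case (c), every observing vertex satisfies $\sigma\tau_xC^{-1}=\sigma'\tau'_x$ for all $x$. By Lemma~\ref{lem:generic}(iv) there is only one observing vertex $C$. A spacing $n$ after $x$ gives $CA^{n-1}\tau_x=A'^{\,n-1}\tau'_xC$. Two spacings $n<n'$ after the same letter give $CA^{n'-n}=A'^{\,n'-n}C$. The claim follows again.

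\medskip\noindent\emph{Step 3: the change of basis is constant.}
Fix a component. By \eqref{eq:edge}, $\Tcal$ maps $(\varphi\tilde C)_C$ to $(\varphi\tilde A'\tilde C)_C$ for every row vector $\varphi$. Thus $\tilde A'$ is similar to a restriction of $\Tcal$. By Step 2 and Lemma~\ref{lem:transfer}, its eigenvalues are principal and simple.

Each left eigenvector of $\tilde A'$ therefore corresponds to a multiple of some $(\zeta^{h(C)}\varphi_a)_C$. Since $\tilde C$ is invertible, each index $a$ occurs exactly once, say with $\zeta=\zeta_a$. Define $Z$ by $\varphi_aZ=\zeta_a\varphi_a$. We obtain
\[
\tilde C=SZ^{h(C)}
\]
with one invertible matrix $S$ for the whole component. The identity $\tilde\sigma'\tilde C=\sigma$ at both ends of an edge gives $\sigma Z=\sigma$.

The spectrum of $\tilde A'$ is $\{\zeta_a\lambda_a\}$, and no ratio $\lambda_a/\lambda_b$ with $a\ne b$ is a root of unity. So this spectrum determines the $\zeta_a$, and $Z$ is the same for all components.

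Let $n$ be a spacing of $\Lcal$. Some component has two observing vertices whose values of $h$ differ by $n$. At each of them,
\[
\tilde\tau'_x=SZ^{h(C)+1}\,\tilde\tau_x\,Z^{-h(C)}S^{-1}\qquad\text{for all }x\in\Sigma .
\]
Hence $Z^n$ commutes with all $\tilde\tau_x$. It is scalar by Lemma~\ref{lem:generic}(iii), and $\sigma Z=\sigma$ forces $Z^n=I$. The spacings have greatest common divisor $1$, so $Z=I$.

The embedding is injective, so each component has a single vertex $C$. Now \eqref{eq:edge} reads $\sigma'=\sigma C^{-1}$ and $\tau'_x=C\tau_xC^{-1}$. This proves consistency.

\medskip\noindent\emph{Step 4: the rate.}
For each candidate with $\Delta=\Delta(\Mcal',\Mcal)>0$, fix a basis in which $(\sigma',\{\tau'_x\})$ is at a distance $\delta\in[\Delta,2\Delta]$ from $(\sigma,\{\tau_x\})$. This choice does not depend on the data. In that basis attach $z_t=(v_t,u_t)$, where $u_t=(v'_t-v_t)/\delta$. If $\Delta=0$, put $u_t=0$.

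Suppose the rate fails. Along a subsequence the selected candidates then have $\delta\to0$ and $N\delta^2/\log N\to\infty$. We may also assume $(\hat\sigma-\sigma)/\delta\to\dot\sigma$ and $(\hat\tau_o-\tau_o)/\delta\to\dot\tau_o$. Put $\varepsilon_t=(\hat p_t(O_t)-p_t(O_t))/\delta$. Lemma~\ref{lem:pred} gives $N^{-1}\sum_t\varepsilon_t^2\to0$. Subtracting the state recursions gives
\begin{equation}\label{eq:lin}
\hat\sigma u_t+\frac{\hat\sigma-\sigma}{\delta}v_t=0,\qquad
\hat p_t(O_t)\,u_{t+1}=\hat\tau_{O_t}u_t+\frac{\hat\tau_{O_t}-\tau_{O_t}}{\delta}v_t-\varepsilon_tv_{t+1}.
\end{equation}

We check that the laws $\nu_N$ are tight along this subsequence. Fix $H$. Suppose $t\le N-H$ and $\bar w=O_{t:t+H-1}$ has at least $d-1$ observed letters. The entries of $\Phi_{\bar w}v_t$ and $\hat\Phi_{\bar w}\hat v_t$ are products of one-step probabilities, so they differ by at most $\delta\sum_{s=t}^{t+H-1}|\varepsilon_s|$. Since $\hat\Phi_{\bar w}=\Phi_{\bar w}+O(\delta)$ and $\Phi_{\bar w}$ is invertible, for large $N$ we get
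\[
|u_t|_\infty\le c_H\Bigl(1+\sum_{s=t}^{t+H-1}|\varepsilon_s|\Bigr)
\]
with $c_H$ independent of $t$ and $N$. By persistence and the martingale law of large numbers, the remaining times almost surely have upper density at most $(d-1)(1-q)^{\lfloor H/(K(d-1))\rfloor}$. This tends to $0$ as $H\to\infty$, which proves tightness.

Take a limit point $\nu$. By \eqref{eq:lin} and Lemmas \ref{lem:limit} and \ref{lem:generic}(ii), we may apply Lemma~\ref{lem:graph} with
\[
D_o=\begin{pmatrix}\tau_o&0\\ \dot\tau_o&\tau_o\end{pmatrix},\qquad \ell=(\dot\sigma,\sigma).
\]
The new graph satisfies $\dot\sigma=-\sigma C$ and $C^o\tau_o=\dot\tau_o+\tau_oC$. Apply Lemma~\ref{lem:transfer} to the field generated by $\theta$ and these matrices, and fix a component.

The operator $\Tcal$ maps the constant family $\varphi$ to the constant family $\varphi\tilde A$. It maps $(\varphi\tilde C)_C$ to $(\varphi\tilde A\tilde C)_C$ plus a constant family. So the families of both kinds span an invariant subspace on which all eigenvalues are among $\lambda_1,\dots,\lambda_d$. These are simple eigenvalues of $\Tcal$, so the subspace has dimension $d$ and consists of constant families.

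Thus the component has one vertex $C$, with $\dot\sigma=-\sigma C$ and $\dot\tau_x=C\tau_x-\tau_xC$. The further change of basis $\rho=I-\delta C$ now shows that $\Delta(\hat\Mcal_N,\Mcal)=o(\delta)$. This contradicts $\delta\le2\Delta$.
\end{proof}

\section{Negative Results}

\subsection{Two Patterns That Hide the Model}\label{sec:alias}

Neither part of Definition~\ref{def:adm} can simply be deleted. The first mechanism below produces the familiar aliasing from subsampling. The second has spacings $1$ and $2$ and shows arbitrarily long complete stretches, yet it also hides the model.

\begin{prop}
Let $\Sigma=\{0,1\}$ and $d=2$. Under each of the following mechanisms, no estimator is consistent for almost every OOM:
\begin{enumerate}
\item[(i)] exactly the values at odd times are observed;
\item[(ii)] a value is missing exactly when it follows an observed $1$.
\end{enumerate}
\end{prop}

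\begin{proof}
We give a smooth involution $\Mcal\mapsto\Mcal'$ on an open set of models with positive entries. It preserves the law of $(O_t)$ and changes $\operatorname{tr}A$ outside a null set. Convergence in $\Delta$ implies convergence of this trace, so this suffices. We keep $\sigma$ and $\omega$ fixed. Let $J$ be the all-ones matrix and let $\lambda$ be the second eigenvalue of $A$.

For (i), work near $\tau_0=\tau_1=J/4$. Let $Z$ act as $+1$ and $-1$ on the eigenspaces of $A$ for $1$ and $\lambda$. Put $\tau'_x=Z\tau_x$, which is again near $J/4$. Then $\sigma\tau'_x=\sigma\tau_x$ and $A'\tau'_x=A\tau_x$, so the observed laws agree. But $\operatorname{tr}A'=\operatorname{tr}A-2\lambda$.

For (ii), put $\Pi=I-J/2$ and work near $\tau_0=J/4-\Pi/5$, $\tau_1=J/4+\Pi/10$. Let $\mu$ be the second eigenvalue of $\tau_1$. Choose $r,\psi$ with $Ar=\lambda r$, $\psi\tau_1=\mu\psi$ and $\psi r=1$. Set
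\[
E=-(\lambda+\mu)r\psi,\qquad \tau'_0=\tau_0,\qquad \tau'_1=\tau_1+E .
\]
At the base point $\lambda+\mu=0$, so $E$ is small. The map sends $(\lambda,\mu)$ to $(-\mu,-\lambda)$ and preserves $r\psi$, so it is an involution. We have $\sigma E=0$ and
\[
A'\tau'_1-A\tau_1=AE+E\tau_1+E^2=0 .
\]
So the observed laws agree, while $\operatorname{tr}A'=\operatorname{tr}A-(\lambda+\mu)$.
\end{proof}

\subsection{Hardness for Well-Conditioned Models}

In the problem of \emph{learning parity with noise} (LPN), one must recover $s\in\{0,1\}^n$ from independent samples $(\alpha,\langle s,\alpha\rangle\oplus e)$. Here $\alpha$ is uniform, the inner product is modulo $2$, and $e=1$ independently with probability $1/10$. The algorithm of \citet{BKW2003} takes time $2^{O(n/\log n)}$, and the standard assumption is that no polynomial-time algorithm exists.

As in \citet{Kearns1994} and \citet{Mossel2005}, our HMM keeps a running parity. Unlike theirs, it keeps leaking that parity, which makes it well conditioned. The missingness mechanism cancels the useful leaks. It acts like the monotone adversary of \citet{BlumSpencer1995}: it starts from independent erasures and only restores values.

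\begin{thm}\label{thm:hard}
Fix $q\in(0,1)$. For all large $n$ there are $d=O(n\log n)$ and $L=O(\log n)$ with the following property. For every non-constant $s\in\{0,1\}^n$ there are a $d$-state edge-emitting HMM $\Mcal_s$ over three letters and an AMSAR mechanism $\pi_s$ such that:
\begin{enumerate}
\item[(i)] The hidden chain is irreducible and aperiodic. If $\bar f_s$ is the stationary law of the process, then the Hankel matrix $[\bar f_s(\bar u\bar w)]_{\bar u,\bar w\in\Sigma^L}$ has rank $d$, and its $d$-th singular value is at least $d^{-O(1)}$.
\item[(ii)] Every value is observed with conditional probability at least $q$.
\item[(iii)] Suppose an algorithm reads one trajectory $(O_t)$ and runs in time $T(n)$. Suppose that for every such $s$ it estimates $(\bar f_s(\bar w))_{\bar w\in\Sigma^L}$ to $\ell_1$ error $1/300$ with probability at least $2/3$. Then LPN can be solved in time $T(n)\,n^{O(1)}$.
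\end{enumerate}
\end{thm}

So even the first step of spectral learning, the estimation of short word probabilities, is intractable under the LPN assumption.

\begin{proof}
\emph{The model.}
Define an auxiliary pair $(W,e)$. The variable $W\ge1$ is geometric with success probability $1/n$. Given $W$, the bit $e$ is uniform if $W<n$, and equals $1$ with probability $1/10$ if $W\ge n$. Put $\eta=\PP(e=1)$. Then
\[
1-2\eta=\tfrac45(1-1/n)^{n-1}>0.29 .
\]
Let $B$ be the least integer with $q^B\le n^{-2}$.

The process runs in rounds $i=1,2,\dots$ over the alphabet $\{0,1,\star\}$. Round $i$ has clock $j=i\bmod n$, a fresh uniform bit $a_i$, and a fresh bit $e_i$ with mean $\eta$. Starting from $b_0=0$, put
\[
b_i=b_{i-1}\oplus s_ja_i,\qquad y_i=b_i\oplus e_i .
\]
The round emits, in order:
\begin{itemize}
\item the letter $\star$ and the $\lceil\log_2n\rceil$ binary digits of $j$;
\item the word $0$ if $a_i=0$, or the word $11$ if $a_i=1$;
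\item $B$ bits, called \emph{shares}, that are uniform subject to having parity $y_i$.
\end{itemize}
A round has length $R$ or $R+1$, where $R=\lceil\log_2n\rceil+B+2$. Put $L=3(R+1)$.

\medskip\noindent\emph{Proof of (i).}
The hidden state consists of the clock, the position in the round and the current parity $b$. Between two shares it also contains the parity $u$ of the shares emitted so far. The parity $b$ is updated with the first letter encoding $a_i$, and $e_i$ is drawn with the last share. This gives $d=\Theta(n\log n)$ states.

The chain is irreducible because some $s_j=1$. It is aperiodic because some $s_j=0$, which gives closed walks of lengths $nR$ and $nR+1$. By symmetry in $b$, every state has stationary probability at least $1/(4n(R+1))$.

The next $L$ letters determine the clock and the position, as one sees by parsing forwards and backwards from the next $\star$. Together with $s$, they also give $b\oplus e_{i+1}$ and, between shares, $b\oplus u\oplus e_i$. The previous $L$ letters determine the clock, the position and $u$. Together with $s$, they give $b\oplus e_{i'}$, where $i'$ is the last completed round. These noise bits are independent of each other and of the current state.

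If $\xi$ is a copy of a bit with noise rate $\eta$, then $\frac12\bigl(1\pm(-1)^\xi/(1-2\eta)\bigr)$ are unbiased estimates of the two indicators of that bit. They are bounded by $3$. Taking products, we obtain for each state one function of the next $L$ letters and one of the previous $L$ letters. Each is bounded by $9$, and its conditional mean given the current state is the indicator of the chosen state.

Past and future are independent given the state. So there are $d\times3^L$ matrices $U,V$ with entries bounded by $9$ such that
\[
U\,[\bar f_s(\bar u\bar w)]\,V^\top
\]
is the diagonal matrix of stationary probabilities. The $d$-th singular value of the Hankel matrix is therefore at least $1/\bigl(324\,n(R+1)\,d\,3^L\bigr)=d^{-O(1)}$. Its rank is at most $d$.

\medskip\noindent\emph{The mechanism and proof of (ii).}
Only shares can be missing. In each round, with a probability $\beta$ all shares are shown. Otherwise each share is shown independently with probability $q$. This gives (ii). Call a round \emph{open} if all its shares are shown. Given that a round is not open, the law of its missingness pattern does not depend on $\beta$.

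Take $\beta=0$ up to and including the first open round. After that, let $i$ be the last open round. The mechanism computes $e_i=y_i\oplus b_i$ from $s$ and the observed past. In round $i+w$ it chooses $\beta$ so that
\[
\beta+(1-\beta)q^B=\PP(W=w\mid W\ge w,\ e=e_i).
\]
All conditional probabilities of $e$ given $W$ lie in $[1/10,9/10]$. By Bayes' rule the right side lies in $[1/(9n),9/n]$, so such a $\beta\in[0,1]$ exists. The mechanism uses only the observed past and its own coins, so it is AMSAR.

\medskip\noindent\emph{Simulating the data.}
Whether a round is open is independent of its own noise bit. So the pairs consisting of the waiting time from an open round to the next, and the noise bit of the earlier round, are independent copies of $(W,e)$. They are also independent of all the bits $a_i$.

We may therefore draw the open rounds first and their noise bits afterwards. Call an open round \emph{informative} if the next open round is at least $n$ rounds later. Given the open rounds and the bits $a_i$, the rounds show independent data of three types.
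\begin{itemize}
\item A round that is not open shows a proper subset of its shares, and these are uniform.
\item An open round that is not informative has uniform $e_i$, so all its shares are uniform.
\item An informative round shows uniform shares with parity $\langle s,\alpha_i\rangle\oplus e_i$, where $e_i$ has mean $1/10$.
\end{itemize}
Here the $j$-th coordinate of $\alpha_i$ is the parity of all $a_{i'}$ with $i'\le i$ and $i'\equiv j\pmod n$.

Except with probability $nq^B\le1/n$, none of the first $n$ rounds is open. Each informative round is then at least $n$ rounds after the start and after the previous informative round. So the vectors $\alpha_i$ at informative rounds are independent and uniform.

To simulate the trajectory without knowing $s$, draw the open rounds and assign one LPN sample $(\alpha_i,y_i)$ to each informative round. Draw the bits $a_i$ uniformly subject to the prescribed $\alpha_i$, and fill in the patterns and shares as above. This takes polynomial time per letter and has total variation error $O(1/n)$.

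\medskip\noindent\emph{Proof of (iii).}
In a complete window of length $L$, the first $\star$ starts two full rounds, say $i-1$ and $i$. Define $\psi_j=a_i(-1)^{y_{i-1}\oplus y_i}$ if round $i$ has clock $j$. Put $\psi_j=0$ on all other words. Under $\bar f_s$ its mean is
\[
(-1)^{s_j}\,\frac{(1-2\eta)^2}{2n},
\]
which has modulus above $1/(24n)$. The functions $\psi_j$ are bounded by $1$ and have disjoint supports. So an estimate with $\ell_1$ error $1/300$ gives the correct sign, and hence $s_j$, for at least $92\%$ of the indices.

Given an LPN instance, choose a uniform $s'\in\{0,1\}^n$, add $\langle s',\alpha\rangle$ to every label, and permute the coordinates at random. The new secret is uniform and independent of the permutation. It is non-constant except with probability $2^{1-n}$. Run the algorithm on a simulated trajectory and undo the transformation.

Each fixed bit of the original secret is then correct with probability at least $\frac23\cdot0.92-o(1)>0.6$. A majority vote over $O(\log n)$ independent repetitions recovers all bits with high probability.
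\end{proof}

\begin{rem}
The difficulty is computational, and it is caused by the mechanism. A trajectory of polynomial length contains enough LPN samples to determine $s$ by exhaustive search. If instead every value is erased independently with probability $1-q$, then more values are lost. Yet a fraction $q^L=n^{-O(1)}$ of the windows is complete, and averaging $\psi_j$ over them finds $s$ in polynomial time.

Genericity does not help either. Extend $\pi_s$ by showing all values after a malformed history. A sufficiently small positive generic perturbation of $\Mcal_s$ then changes the law of the first $T(n)$ letters, and the stationary Hankel matrix, by arbitrarily little.
\end{rem}

\section{Conclusion}

We examined whether OOMs can be learned both consistently and quickly when missingness depends on the observed past in an unknown way. For almost every model, consistency needs no positivity, and the rate is parametric up to a logarithmic factor. Polynomial running time is impossible in general under the LPN assumption, even for well-conditioned models with few missing values. A fast method must therefore restrict the models further, or know something about the mechanism.

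Our description of the patterns is not complete. For $|\Sigma|<d$, it leaves open the data-dependent patterns in which elapsed time is, up to a bounded error, a linear function of the observed letter counts. We conjecture that the only obstructions are those that remain for $|\Sigma|\ge d$: a common divisor of the spacings, or a spacing determined by the preceding letter. Also, our hard models need words of logarithmic length to distinguish their states. We do not know whether HMMs with a well-conditioned emission matrix can be learned in polynomial time under an unknown AMSAR mechanism.

\end{document}
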